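# Average Margin Bounds without Amortized Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Gentile and Warmuth from which the average margin bounds for the Perceptron and Winnow follow. The theorem is usually proven by choosing a measure of progress and computing how it changes in each trial. We need no such measure and no lemma. We tilt the potential so that the last weight vector minimizes it, and we treat the comparison vector as weight vector number zero. The theorem then follows from the definition of the divergence by one equality and one inequality.

## 1 Introduction

Suppose the Perceptron algorithm, holding the weight vector $w_t$, errs on an example $(x_t,y_t)\in\mathcal R^n\times\{-1,+1\}$. It responds by adding $\eta y_tx_t$ to its weights, where $\eta>0$ is the learning rate. Winnow [Lit88] adds the same vector to the logarithms of its weights. A *general additive algorithm* [GLS97, KW98] adds it to $\mathbf f(w_t)$, for some link function $\mathbf f$.

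Gentile and Warmuth [GW98, Theorem 3] covered all these algorithms with one inequality. Let $\mathcal M$ be the set of mistaken trials and $d_{\mathbf f}$ the Bregman divergence of the link. Then every comparison vector $u$ satisfies

$$\sum_{t\in\mathcal M}y_t\,(u\cdot x_t-w_t\cdot x_t)\le\frac1\eta\Big(d_{\mathbf f}(u,w_1)+\sum_{t\in\mathcal M}d_{\mathbf f}(w_t,w_{t+1})\Big).\tag{1}$$

Today (1) is read as a regret bound for on-line mirror descent. We know of three ways to prove it, each of them an amortized analysis. The shortest is the argument of [GW98] with the hinge loss left out. It measures progress by $d_{\mathbf f}(u,w_t)$ and computes the progress in one trial from the three-point identity [CT93, KW98]. The second measures progress by the convex conjugate of the potential (see, e.g., [OCC13, Lemma 1]). To arrive at (1) it needs the gradient of the conjugate, the Fenchel–Young inequality and the duality between the two divergences. The third shows that $w_t$ minimizes a regularized total loss and tracks the minimum value [McM14], [Ora26, Lemma 7.1]. The resulting per-trial terms must then be recognized as divergences.

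We show that the measure of progress can be dropped, together with the lemma that computes its change. With $w_0:=u$, the bracket in (1) is a sum of divergences along the single path $w_0,w_1,\dots,w_{T+1}$. Once the link is normalized to vanish at the *end* of this path, the sum can be evaluated as it stands.

The ingredients are old. Function values cancel along a path in the same way in the proof that gradients of convex functions are cyclically monotone [Roc66]. The invariance of a divergence under linear changes of the potential is standard, and so is the equality form of (1); both appear in [Rak08]. The closest argument we know is that of Huang, Lattimore, György and Szepesvári [HLGS17, Proposition 3.1], who compute the regret of unregularized Follow the Leader by summation by parts. Our exchange of two sums is also a summation by parts. We claim only the way these ingredients are combined, which we have not seen elsewhere.

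## 2 Preliminaries

The setting is that of [GW98]. The weight domain $\mathcal W\subseteq\mathcal R^n$ is convex. The *potential* $P_{\mathbf f}:\mathcal W\to\mathcal R$ is a convex function whose gradient, the *link* $\mathbf f$, is a bijection from $\operatorname{int}\mathcal W$ to $\mathcal R^n$.[1] For $u\in\mathcal W$ and $w\in\operatorname{int}\mathcal W$, the *divergence* [Bre67] is

$$d_{\mathbf f}(u,w)=P_{\mathbf f}(u)-P_{\mathbf f}(w)-(u-w)\cdot\mathbf f(w).\tag{2}$$

The Perceptron has $\mathcal W=\mathcal R^n$, $\mathbf f(w)=w$ and $d_{\mathbf f}(u,w)=\|u-w\|_2^2/2$. Winnow has $\mathcal W=[0,\infty)^n$, $\mathbf f(w)=(\ln w_1,\dots,\ln w_n)$ and $d_{\mathbf f}(u,w)=\sum_i\big(u_i\ln\frac{u_i}{w_i}+w_i-u_i\big)$.

Given a threshold $r\in\mathcal R$, let $\sigma_r(a)=-1$ for $a<r$ and $\sigma_r(a)=+1$ for $a\ge r$.

## 3 The algorithms

Fix a link $\mathbf f$, a threshold $r$, a rate $\eta>0$ and a start vector $w_1\in\operatorname{int}\mathcal W$. Trials $t=1,\dots,T$ run as follows.

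| Step | General additive classification algorithm |
|---|---|
| Receive | $x_t\in\mathcal R^n$ |
| Predict | $\hat y_t=\sigma_r(\hat a_t)$, where $\hat a_t=w_t\cdot x_t$ |
| Receive | $y_t\in\{-1,+1\}$ |
| Update | $\mathbf f(w_{t+1})=\mathbf f(w_t)+z_t$, where $z_t=\frac\eta2(y_t-\hat y_t)\,x_t$ |

Let $\mathcal M=\{t:\hat y_t\ne y_t\}$. For $t\in\mathcal M$ we have $z_t=\eta y_tx_t$. In all other trials $z_t=0$ and $w_{t+1}=w_t$.

## 4 Relative loss bounds

Here is the whole proof. Fix a run of the algorithm and a vector $u\in\mathcal W$, and put $w_0:=u$.

Subtracting a linear function from $P_{\mathbf f}$ shifts $\mathbf f$ by a constant, which changes neither (2) nor the update. So we may assume $\mathbf f(w_{T+1})=0$. Then $w_{T+1}$ minimizes the convex function $P_{\mathbf f}$, and the update gives $-\mathbf f(w_s)=\sum_{t=s}^Tz_t$ for $1\le s\le T+1$. Hence, by (2),

$$\sum_{s=1}^{T+1}d_{\mathbf f}(w_{s-1},w_s)\;=\;\underbrace{P_{\mathbf f}(u)-P_{\mathbf f}(w_{T+1})}_{\ge\,0}\;+\sum_{1\le s\le t\le T}(w_{s-1}-w_s)\cdot z_t\;\ge\;\sum_{t=1}^T(u-w_t)\cdot z_t,\tag{3}$$

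where in the last step we summed over $s$. Trials outside $\mathcal M$ contribute zero to both ends of (3), and in the other trials $z_t=\eta y_tx_t$. Division by $\eta$ proves the theorem.

**Theorem 1** [GW98, Theorem 3] *For any link, threshold, learning rate, start vector and sequence of examples, and for all $u\in\mathcal W$,*

$$\sum_{t\in\mathcal M}y_t\,(u\cdot x_t-\hat a_t)\le\frac1\eta\Big(d_{\mathbf f}(u,w_1)+\sum_{t\in\mathcal M}d_{\mathbf f}(w_t,w_{t+1})\Big).\qquad\square$$

The link is never evaluated at $u$, so $u$ may lie on the boundary of $\mathcal W$. The only term discarded in (3) equals $d_{\mathbf f}(u,w_{T+1})$, because $\mathbf f(w_{T+1})=0$. Keeping it gives the exact identity of [GW98], including its hinge loss form.[2]

The three-point proof reaches the same identity, and it is already short. However, it expands three divergences per trial, and it introduces $d_{\mathbf f}(u,w_2),\dots,d_{\mathbf f}(u,w_T)$ only to cancel them later. In (3) one divergence is expanded per trial, namely the one in the statement, and no per-trial identity has to be found or verified.

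For completeness we derive the two mistake bounds of [GW98]. Let $r=0$, so that $y_t\hat a_t\le0$ for $t\in\mathcal M$. Assume that $\mathcal M$ is nonempty and that $u$ has positive *average margin*

$$\hat\gamma:=\frac1{|\mathcal M|}\sum_{t\in\mathcal M}y_t\,u\cdot x_t .$$

For the Perceptron we follow [GW98]. Let $w_1=0$ and $\|x_t\|_2\le X_2$ for $t\in\mathcal M$. Theorem 1, applied to $\lambda u$, gives

$$\lambda|\mathcal M|\hat\gamma\le\frac{\lambda^2\|u\|_2^2}{2\eta}+\frac\eta2|\mathcal M|X_2^2 .$$

The choice $\lambda=\eta X_2^2/\hat\gamma$ turns this into

$$|\mathcal M|\le\Big(\frac{\|u\|_2X_2}{\hat\gamma}\Big)^2 .$$

For normalized Winnow we supply the details that [GW98] omits. Here $u$ and $w_1$ are probability vectors, $w_1$ has positive components, and $\|x_t\|_\infty\le X_\infty$. The update is $w_{t+1,i}=w_{t,i}e^{z_{t,i}}/Z_t$, where $Z_t=\sum_iw_{t,i}e^{z_{t,i}}$. Thus the logarithmic link increases by $z_t-(\ln Z_t)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The proof of (3) made no use of the form of the increments, and $(u-w_t)\cdot\mathbf 1=0$. So the inequality of Theorem 1 holds unchanged. For $t\in\mathcal M$ we have $d_{\mathbf f}(w_t,w_{t+1})=\ln Z_t-\eta y_t\hat a_t$, and the inequality becomes

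$$\eta|\mathcal M|\hat\gamma\le d_{\mathbf f}(u,w_1)+\sum_{t\in\mathcal M}\ln Z_t .$$

As usual, we bound $v\mapsto e^{\eta v}$ on $[-X_\infty,X_\infty]$ by its chord. For $t\in\mathcal M$ this gives

$$Z_t\le\cosh(\eta X_\infty)+\frac{y_t\hat a_t}{X_\infty}\sinh(\eta X_\infty)\le\cosh(\eta X_\infty).$$

Therefore, whenever the denominator is positive,

$$|\mathcal M|\le\frac{d_{\mathbf f}(u,w_1)}{\eta\hat\gamma-\ln\cosh(\eta X_\infty)}=\frac{d_{\mathbf f}(u,w_1)}{\eta\hat\gamma+\eta X_\infty-\ln\frac{e^{2\eta X_\infty}+1}{2}} .$$

**Conclusions:** After a linear tilt of the potential, the theorem of Gentile and Warmuth says exactly that $P_{\mathbf f}(u)\ge P_{\mathbf f}(w_{T+1})$. The one fact about convexity behind it is that a convex function is smallest where its gradient vanishes.

## Footnotes

[1] In [GW98] the Jacobian of $\mathbf f$ is also required to be positive definite. We do not use this.

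[2] The linear hinge loss is $\mathrm{HL}_r(\hat a,a)=\frac12(\sigma_r(\hat a)-\sigma_r(a))(\hat a-r)$. If $\sigma_r(a_t)=y_t$, this definition gives
$$\mathrm{HL}_r(\hat a_t,a_t)-\mathrm{HL}_r(u\cdot x_t,a_t)+\mathrm{HL}_r(u\cdot x_t,\hat a_t)=\tfrac12(\hat y_t-y_t)(\hat a_t-u\cdot x_t)=\tfrac1\eta(u-w_t)\cdot z_t .$$
So Lemma 2 of [GW98] is the case $T=1$ of (3) with the discarded term kept.
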